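# OPTIMAL ORDER OF CONVERGENCE FOR ROBUST NONPARAMETRIC REGRESSION WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## Summary

We find the minimax exponent for estimating, at a point, a smooth functional $g(x)=T(P_x)$ of the conditional law of $Y$ given $X=x\in R^d$. The function $g$ is $\beta$-Hölder. The conditional law is $\gamma$-Hölder, $\gamma\le\min(1,\beta)$, and stays near a fixed central law. The design density is unknown and bounded, and may vanish on part of the domain. Apart from degenerate central laws there are exactly three cases, decided by the geometry of the level sets of $T$. Two give the exponents known for linear and for quadratic functionals. The third adds the exponent $10/(4+2d/\beta+3d/\gamma)$. Near any symmetric law with a smooth positive density, the third case describes smooth location M-functionals standardized by a smooth M-scale, or by the MAD when the conditional densities are smooth.

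## 1. Introduction

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the law of $(X,Y)$, $X\in R^d$, and write $P_x$ for the law of $Y$ given $X=x$. Every functional $T$ defines a regression function $g(x)=T(P_x)$. If $T$ is the mean and $g$ is $\beta$-Hölder, the optimal order of convergence is $n^{-\beta/(2\beta+d)}$ (Stone (1980)). M-estimates with a fixed scale reach the same order (Tsybakov (1986)).

Boente and Fraiman (1989, 1990) studied the scale equivariant robust regression function defined by

$$\int\Psi\big((y-g(x))/s(x)\big)\,dP_x(y)=0,\tag{1.1}$$

where $s(x)$ is a robust scale of $P_x$, such as the median absolute deviation (MAD). For symmetric location-scale models, their 1990 paper shows that a Lipschitz $g$ is estimated at the order of the linear estimates, although $s$ is only assumed to be $1/2$-Hölder. Under symmetry the root of (1.1) does not depend on $s(x)$. Contamination need not be symmetric, however. We ask how much of the smoothness of $g$ can then be used, when the rest of the conditional law is only $\gamma$-Hölder.

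The answer is largely known for quadratic functionals. Robins, Li, Tchetgen and van der Vaart (2008) used close pairs of design points to estimate a constant conditional variance. The exponent $4/(4+2d/\beta+d/\gamma)$ was obtained for variance functions on the line by Shen, Gao, Witten and Han (2020). Kennedy, Balakrishnan, Robins and Wasserman (2024) obtained it for conditional treatment effects, with conditions on the design in the upper bound. For a constant variance and a rough design, Aronow and Lopatto (2026) established the corresponding rate when $\gamma\le1$, and a slower one when $\gamma>1$, $d>4\gamma$; see also Dobriban, Mukherjee, Robins and Wang (2026).

The functional (1.1) is not quadratic. For integral functionals of a density on the line this makes no difference: Kerkyacharian and Picard (1996) showed that cubic terms do not worsen the order in the lower bound of Birgé and Massart (1995). We show that it does make a difference in regression with an unknown design. Put

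$$\lambda=2+\frac d\beta,\quad \kappa=\frac d\gamma,\qquad \rho_1=\frac1\lambda,\quad\rho_2=\frac2{\lambda+\kappa/2},\quad\rho_3=\frac5{\lambda+3\kappa/2}.\tag{1.2}$$

In the model of Section 2, where $\gamma\le1$, the minimax exponent is $\rho_1$, $\min(\rho_1,\rho_2)$ or $\min(\rho_1,\rho_2,\rho_3)$, according to two invariants of the level sets of $T$. No smooth functional is harder than this. To our knowledge, the third exponent and the classification are new.

Section 2 contains the general theorem and the estimates. Section 3 treats the robust functionals, and Section 4 has the proofs.

## 2. Optimal convergence rates

We estimate $g(0)$, with $X\in[-1,1]^d$ and $Y$ in any measurable space. Fix a law $P_*$ and constants $0<\gamma\le1$, $\gamma\le\beta<\infty$, $L>0$, $M\ge4^{d+1}$ and $\varepsilon>0$. For measures, $\|\cdot\|$ is the total variation norm. The assumptions on the functional are:

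**H1.** Near $P_*$, $T(P)=\Phi(\int Z\,dP)$. Here $Z$ is a bounded measurable map into a separable Hilbert space $\mathbb H$, and $\Phi$ is infinitely differentiable near $\int Z\,dP_*$.

Write $\Phi_k=D^k\Phi/k!$. For signed measures $v_i$ of total mass zero, put
$$T_k(P)[v_1,\dots,v_k]=\Phi_k\Big(\int Z\,dP\Big)\Big[\int Z\,dv_1,\dots,\int Z\,dv_k\Big].$$

**H2.** $T_1(P_*)[v_*]\ne0$ for some $v_*$ with a bounded density with respect to $P_*$.

Thus H2 says that the influence function has positive variance. The assumptions on the observations are:

**H3.** $X$ has a density $p\le M$, and $\Pr(X\in[-t,t]^d)\ge t^d/M$ for $0<t\le1$.

**H4.** $\|P_x-P_*\|\le\varepsilon$ and $\|P_x-P_u\|\le L\|x-u\|^\gamma$ for all $x,u$.

**H5.** With $k=\lceil\beta\rceil-1$, the partial derivatives of $g$ of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$.

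Let $R_n=\inf\sup E|\hat g-g(0)|$, the infimum being over all estimates and the supremum over all laws satisfying H3 to H5.

Call $v$ *tangent* at $P$ if $T_1(P)[v]=0$. We say that $T$ is *flat* if $T_2(P)[v,v]=0$ for all $P$ near $P_*$ and all tangent $v$. It is *curved* if $T_2(P_*)[v,v]\ne0$ for some tangent $v$. A curved $T$ is *quadratic* if for every $P$ near $P_*$ there is a linear form $w$ with

$$T_3(P)[v,v,v]=w[v]\,T_2(P)[v,v]\quad\text{for all tangent }v,\tag{2.1}$$

and it is *cubic* otherwise.

The two invariants involved are the second fundamental form of a level set and its Fubini–Pick cubic form; see Nomizu and Sasaki (1994). Among laws with $T_1\neq0$, those at which $T$ is neither flat nor curved form the boundary of an open set, and so are nowhere dense.

**Theorem 2.1.** *Assume H1 and H2, and let*

$$\rho=\begin{cases}\rho_1&\text{if }T\text{ is flat,}\\ \min(\rho_1,\rho_2)&\text{if }T\text{ is quadratic,}\\ \min(\rho_1,\rho_2,\rho_3)&\text{if }T\text{ is cubic.}\end{cases}$$

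*In each of these cases, for every sufficiently small $\varepsilon$,*

$$n^{-\rho-o(1)}\le R_n\le Cn^{-\rho}.$$

*The estimates $g_n$ giving the upper bound satisfy $E|g_n-g(0)|^q\le C_qn^{-q\rho}$ for all $q\ge1$. Hence $n^{\rho'}(g_n-g(0))\to0$ a.s. for every $\rho'<\rho$.*

**Remark 2.1.** The smallest exponent in (1.2) is $\rho_1$ for $\kappa\le2\lambda$, $\rho_2$ for $2\lambda\le\kappa\le6\lambda$, and $\rho_3$ for $\kappa\ge6\lambda$.

Means and M-functionals with a fixed scale are flat. A ratio $A/B$ of polynomials of degree at most two in $P$ satisfies (2.1), because $(T-\theta)B$ has no cubic term. This covers the variance of a bounded response, and the slope of a bounded outcome on a binary treatment.

**Remark 2.2.** The lower bounds with $\rho_2$ and $\rho_3$ use design densities with gaps, as does that of Kennedy et al. (2024). We do not prove them for densities bounded away from zero, or for a known design. The estimates need no knowledge of the design, but they use $\beta$ and $\gamma$.

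### The estimate

Let $\rho=\min(\rho_1,\rho_2,\rho_3)$, and put
$$r=n^{-\rho},\quad h=r^{1/\beta},\quad a=n^{-1/\kappa},\quad K=\lceil\beta/\gamma\rceil.$$
Since $\rho_2<4/\kappa$, we have $a^4\le r$. Take three nested dyadic partitions of $Q=[-h,h]^d$, with sides $\ell_1\le\ell_2\le\ell_3$ such that

$$\ell_1^\gamma\asymp\min(a,r^{1/2}),\qquad\ell_2^\gamma\asymp\min(a,r/a^2),\qquad\ell_3^\gamma\asymp a.\tag{2.2}$$

Let $\mathcal B\subset\mathbb H$ be a closed ball on which $\Phi$ has bounded derivatives up to order $K+4$. Form subsamples $S_0,\dots,S_3$ with independent Poisson$(n/8)$ sizes. The pilot estimate $\tilde\mu$ is the average of $Z(Y_i)$ over the points of $S_0$ in $Q$, projected on $\mathcal B$.

A cube $C=C_3$ of the coarsest partition is *usable* if there are cubes $C_1\subset C_2\subset C_3$ of the three partitions containing at least 2 points of $S_1$, one point of $S_2$ and $K+3$ points of $S_3$, respectively. Choose such a chain by a rule depending only on the counts, and keep the first $2$, $1$ and $K+3$ points. With $u=\mu_1-\mu_3$, define

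$$G(\mu_1,\mu_2,\mu_3)=\Phi(\mu_3)+\Phi_1(\mu_3)[u]+\Phi_2(\mu_3)[u,u]+\Phi_3(\mu_3)[u,u,\mu_2-\mu_3].\tag{2.3}$$

Replace $\Phi(\mu_3)$ and each $\Phi_k(\mu_3)$ by its Taylor polynomial of degree $K$ at $\tilde\mu$. The result is a sum of multilinear terms, of degrees at most $2$, $1$ and $K+3$ in $\mu_1,\mu_2,\mu_3$. In each term, replace the occurrences of $\mu_j$ by the values $Z(Y_i)$ at distinct points kept from $S_j$. Call the resulting statistic $V_C$.

Let $x_C$ be the centre of $C$, $X_C$ the first design point kept from $S_1$, and $U$ the vector of monomials of degree less than $\beta$. With $W_C=1$, solve

$$\sum_{C\text{ usable}}U(x_C/h)\big\{V_C-W_C\,U(X_C/h)'\hat c\big\}=0.\tag{2.4}$$

Take the constant coefficient of $\hat c$, truncated to a bounded interval containing $\Phi(\mathcal B)$. Use a fixed value if some step is undefined. Finally, $g_n$ is the average of this quantity over the Poisson sizes.

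**Proposition 2.1.** *Assume H3 and H5, and put $\mu(x)=E(Z(Y)|X=x)$. Suppose that $\mu(x)\in\mathcal B$ for all $x$ and that, for some $B\ge1$,*

$$\|Z\|\le B,\qquad\|\mu(x)-\mu(u)\|\le B\|x-u\|^\gamma,\qquad|\Phi(\mu(x))-g(x)|\le B/n.$$

*Then $(E|g_n-g(0)|^q)^{1/q}\le C_qB^{C}n^{-\min(\rho_1,\rho_2,\rho_3)}$, with constants independent of $Z$, $B$ and $n$.*

### The lower bounds

Three parameters are enough. Let $P^z=(1+z\cdot e)P^0$ for small $z=(\zeta,\sigma)\in R^2\times R$, where $e$ is bounded, $\int e\,dP^0=0$ and $\|P^0-P_*\|<\varepsilon$. Suppose that $T(P^z)$ is infinitely differentiable, with a nonzero derivative in $\sigma$ at $0$. The equation $T(P^z)=T(P^0)+\theta$ then defines a smooth function $\sigma=\phi(\zeta,\theta)$. Let $\phi_2$ and $\phi_3$ be the quadratic and cubic terms of $\phi(\cdot,0)$ at the origin.

**Proposition 2.2.** *The following bounds hold even when every $P_x$ is required to lie in this family.*

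*a) $R_n\ge cn^{-\rho_1}$.*

*b) If $\phi_2(1,0)\neq0$, then $R_n\ge n^{-\rho_2-o(1)}$.*

*c) If in addition $\phi_2$ does not divide $\phi_3$, then $R_n\ge n^{-\rho_3-o(1)}$.*

## 3. Robust regression functionals

Now $Y$ is real. We use the following assumptions.

**N1.** $P_*$ has a positive, even, infinitely differentiable density.

**N2.** $\Psi$ is odd and infinitely differentiable, $\Psi'>0$, and $(1+|y|)^k\Psi^{(k)}(y)$ is bounded for every $k\ge0$.

The functional $T(P)$ is the root $g$ of $\int\Psi((y-g)/s)\,dP=0$, with one of two scales. In both cases $s_*$ denotes the scale of $P_*$.

**N3.** (M-scale, as in Proposal 2 of Huber (1964).) The second equation is $\int\chi((y-g)/s)\,dP=0$, and $(g,s)$ is the solution near $(0,s_*)$. The function $\chi$ is even, with the same smoothness and derivative bounds as $\Psi$. Also $\chi'>0$ on $(0,\infty)$ and $\chi(0)<0<\chi(\infty)$.

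**N4.** (MAD.) $s$ is the median absolute deviation about the median. The supremum in $R_n$ is restricted to conditional laws having, on $[-2s_*,2s_*]$, a density whose $k$th derivative is bounded by a given constant $A_k$, for every $k\ge0$.

**Theorem 3.1.** *Assume N1, N2, and either N3, or N4 with sufficiently large constants $A_k$. Then, for every sufficiently small $\varepsilon$,*

$$R_n=n^{-\min(\rho_1,\rho_2,\rho_3)+o(1)}.$$

*Under N3, $T$ satisfies H1 and H2 and is cubic, so all of Theorem 2.1 applies.*

**Remark 3.1.** On symmetric laws, $T$ agrees with an M-functional with fixed scale, which is flat. Under symmetry the exponent $\beta/(2\beta+d)$ is therefore attained for every $\gamma$. Without symmetry, however small $\varepsilon$ is, it is attained if and only if

$$d/\gamma\le4+2d/\beta.$$

If $d/\gamma>12+6d/\beta$, the robust regression function is also harder to estimate than a conditional variance, by a power of $n$. For $d=1$ and $\beta=2$, the two changes occur at $\gamma=1/5$ and $\gamma=1/15$.

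## 4. Proofs

Constants $c,C$ do not depend on $n$.

**Proof of Proposition 2.1.** By Jensen's inequality it is enough to treat the estimate before the final averaging. The Poisson sizes add up to more than $n$ with exponentially small probability, so we may regard the subsamples as independent Poisson processes.

*The design.* Put $N=nh^d\cdot n\ell_1^d\cdot n\ell_2^d$. By (2.2),

$$N\asymp nh^d\min(1,nr^{\kappa/2})\min(1,n^3r^\kappa)=r^{-2}\min\{nr^\lambda,\ n^2r^{\lambda+\kappa/2},\ n^5r^{\lambda+3\kappa/2}\}=r^{-2}.$$

Also $nh^d\ge r^{-2}$, so $\ell_3/h\to0$.

The numbers $m(C_j)=n\Pr(X\in C_j)$ are bounded. By independence of the Poisson counts,

$$\Pr(C_3\text{ is usable})\asymp m(C_3)^{K+3}\sum_{C_2\subset C_3}m(C_2)\sum_{C_1\subset C_2}m(C_1)^2.$$

This is at most $Cn\ell_1^d\,n\ell_2^d$. By Jensen's inequality it is at least $c\,m(C_3)^{K+6}n\ell_1^d\,n\ell_2^d$. By H3, the cubes with $m(C_3)\ge c$ fill a fixed fraction of $Q$.

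The measure of $\{x\in[-1,1]^d:|b'U(x)|\le t\}$ tends to zero with $t$, uniformly over unit vectors $b$. Therefore

$$\int_AUU'\,dx\ge c'I\quad\text{for every }A\subset[-1,1]^d\text{ of measure at least }c.\tag{4.1}$$

It follows that $\Gamma=\sum_{C\text{ usable}}U(x_C/h)U(x_C/h)'$ has $E\Gamma\ge cNI$. By Bernstein's inequality, outside an event of probability $Ce^{-cN}$ there are at most $CN$ usable cubes and $\Gamma\ge cNI$. Since $U(X_C/h)=U(x_C/h)+o(1)$, the matrix of the system (2.4) then has an inverse of norm at most $C/N$.

*The bias.* From here on, $O(\cdot)$ may contain a fixed power of $B$. Let $\delta=\sup_{x\in Q}\|\mu(x)-\tilde\mu\|$. By Hoeffding's inequality in Hilbert space (Pinelis (1994)), an average of $k$ independent centred vectors of norm at most $2B$ has $L^q$ norm at most $C_qBk^{-1/2}$. Thus every $L^q$ norm of $\delta$ is $O(h^\gamma+(nh^d)^{-1/2})=O(r^{\gamma/\beta})$, and every $L^q$ norm of $\delta^{K+1}$ is $O(r)$.

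Condition on $S_0$ and on the counts. The points kept are independent, and those from $S_j$ have the law of $(X,Y)$ given $X\in C_j$. Put $\mu_j=E(\mu(X)|X\in C_j)$. Then

$$EV_C=G(\mu_1,\mu_2,\mu_3)+O(\delta^{K+1}).$$

By Taylor's formula and (2.2),

$$|G-\Phi(\mu_1)|\le C\big(\|u\|^4+\|u\|^2\|\mu_1-\mu_2\|\big)=O(a^4+a^2\ell_2^\gamma)=O(r).$$

In the expansion of $\Phi(\mu(X_C))$ at $\mu_1$ the linear term has mean zero. Hence

$$Eg(X_C)=\Phi(\mu_1)+O(\ell_1^{2\gamma}+1/n)=\Phi(\mu_1)+O(r).$$

Let $g_0(x)=U(x/h)'c_0$ be the Taylor polynomial of $g$ at $0$, so that $|g-g_0|\le Cr$ on $Q$. The residuals $V_C-W_Cg_0(X_C)$ are conditionally independent and $O(1)$, with means $O(r+\delta^{K+1})$. By (2.4) and Hoeffding's inequality, on the good event the $L^q$ norm of $\hat c-c_0$ is $O(r+N^{-1/2})=O(r)$. The truncation takes care of the exceptional events. ∎

**Proof of Proposition 2.2.** Let $\varphi$ be a smooth function, equal to 1 on $[-1,1]^d$ and to 0 outside $[-2,2]^d$. For $h=r^{1/\beta}$ and $0\le\theta\le cr$, the function $\theta\varphi(x/h)$ satisfies H5. Since $\gamma\le\beta$, its $\gamma$-Hölder constant is small with $c$.

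For a), take the uniform design, $r=n^{-\rho_1}$ and $z(x)=(0,\phi(0,\theta\varphi(x/h)))$. The squared Hellinger distance between the samples with $\theta=0$ and $\theta=cr$ is at most $Cnh^d(cr)^2=Cc^2$. The two-point inequality gives a).

By Remark 2.1, it remains to prove b) for $\kappa>2\lambda$ and c) for $\kappa>6\lambda$. We treat them together. In both cases the exponent in question lies in $(2/\kappa,4/\kappa)$ and is less than $\beta/d$. Fix a larger $\rho'$ with the same properties, and put $r=n^{-\rho'}$ and $h=r^{1/\beta}$. We show that $R_n\ge cr$.

Let $\eta=(\rho'\kappa/2-1)/(J+1)$, where $J\ge1$ is an integer. In case c), take $J$ so large that

$$\rho'(\lambda+3\kappa/2)>5+3\eta.\tag{4.2}$$

Fix an integer $m>1/\eta$.

*Step 1: the level surface.* In case c) we may assume that $\phi_2$ is nonsingular. Otherwise, in suitable linear coordinates, $\phi_2$ is a multiple of $\zeta_1^2$. Since it does not divide $\phi_3$, the gradient of $\partial_2^2\phi(\cdot,0)$ is nonzero at $0$, and so is the gradient of the Hessian determinant. We may therefore move $P^0$ slightly along the level surface to a point with nonsingular Hessian. The hypotheses of c) are open conditions and persist.

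Now $\phi_2$ has two distinct complex linear factors, and at least one of them does not divide $\phi_3$. Let $\tilde\phi$ be the Taylor polynomial of $\phi(\cdot,0)$ of a degree exceeding $\max(3,2\kappa)$. A simple root of a quadratic depends smoothly on the coefficients. So in case c) there is a bounded Lipschitz function $v(\zeta)\in\mathbb C^2$ near $0$ with

$$D^2\tilde\phi(\zeta)[v,v]=0,\qquad|D^3\tilde\phi(\zeta)[v,v,v]|\ge c.\tag{4.3}$$

*Step 2: a family of random models.* Choose $c_1>0$ with $(1-c_1)^{d(J+1)}\ge1/2$. The *core* of a cube is the concentric cube shrunk by the factor $1-c_1$. Divide $Q=[-h,h]^d$ into equal cubes of level $0$. For $l<J$, divide the core of each cube of level $l$ into equal cubes of level $l+1$. Always use an odd number of divisions per side, chosen so that the sides $\ell_l$ satisfy

$$q_l:=n\ell_l^d\asymp n^{-(l+1)\eta}.$$

Put $a_l=c_2\ell_l^\gamma$, with $c_2$ small. Then $q_J\asymp nr^{\kappa/2}$ and $a_J^2\asymp r$. Let $S$ be the union of the cores of level $J$.

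Let $\mathcal R$ be the rooted tree of depth $J$ in which every inner node has $m+1$ children, one of them called *idle*. A parameter $\omega$ consists of:

- a vector $\xi_i\in[-1,1]^2$ for each node $i$;
- a probability $\pi_i\in[0,1/m]$ for each child that is not idle, the idle child receiving the remaining probability;
- a weight $w_i\in[1/2,1]$ for each leaf.

Each cube of level $0$ is given a parameter $\omega$ and is labelled by the root of $\mathcal R$. If a cube has label $i$, its subcubes of the next level independently receive children of $i$ as labels, with the probabilities $\pi$. A cube $C$ inherits $\xi_C$ and, at level $J$, $w_C$ from its label.

Let $\varphi_C$ be 1 on the core of $C$ and 0 outside $C$, with values in $[0,1]$ and Lipschitz constant $O(1/\ell_l)$ at level $l$. Define

$$\zeta(x)=\sum_{l=0}^J\ \sum_{C\text{ of level }l}a_l\,\xi_C\,\varphi_C(x),\qquad z(x)=\big(\zeta(x),\ \phi(\zeta(x),\theta\varphi(x/h))\big),\qquad P_x=P^{z(x)}.$$

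Then $g(x)=T(P^0)+\theta\varphi(x/h)$. Each of the $J+1$ levels of $\zeta$ has $\gamma$-Hölder constant $O(c_2)$, so H4 and H5 hold.

The design density is proportional to $\tilde p$, where $\tilde p=w_C$ on the core of each cube $C$ of level $J$, $\tilde p=1$ outside $[-2h,2h]^d$, and $\tilde p=0$ elsewhere. The set $S$ fills at least half of every cube of the construction, and the origin is the centre of a cube of every level. Hence $\{\tilde p>0\}$ fills at least a fraction $4^{-d}/2$ of every $[-t,t]^d$. Since $1\le\int\tilde p\le2^d$, H3 holds.

We give the statistician a Poisson process with intensity $2n\tilde p(x)\,dx\,P_x(dy)$. With probability tending to one it has at least $n$ points, and it then supplies a sample of size $n$. A lower bound for this experiment is therefore enough.

When $\theta=0$ we replace $\phi(\zeta,0)$ by $\tilde\phi(\zeta)$. Since $|\zeta|\le Cn^{-1/\kappa}$, this changes the law of the process by $O(1/n)$ in total variation.

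*Step 3: patterns.* A *pattern* $\tau$ is a rooted tree whose leaves $s$ all have depth $J$ and carry multiplicities $k_s\ge1$, with $\sum k_s\le m$. There are finitely many patterns up to isomorphism. Any tuple of at most $m$ points of $S$ in a cube of level $0$ has a pattern: the nodes are the occupied cubes, and $k_s$ counts the points in $s$.

Write $a_C=a_l$ for a node $C$ of depth $l$. Given vectors $\xi_C$, $C\in\tau$, let $\zeta_C$ be the sum of $a_{C'}\xi_{C'}$ along the path from the root to $C$. Let $\mathcal F_\tau$ be the space of polynomials in the variables $z_s=(\zeta_s,\sigma_s)$ that have degree at most $k_s$ in each $z_s$. For $f\in\mathcal F_\tau$ put

$$F(\xi)=f\big((\zeta_s,\tilde\phi(\zeta_s))_s\big),\qquad\|f\|_\tau=\sup\{|F(\xi)|:\ \text{all }\xi_C\in[-1,1]^2\}.$$

Suppose that $\tau$ has one leaf $s_0$ of multiplicity 2, and that all other leaves have multiplicity 1. For $j=1,2,3$, let $B_j$ be the node closest to the root that contains $s_0$ and at most $j-1$ other leaves. Put $b_j=a_{B_j}$, so that $b_1\le b_2\le b_3$.

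We call a pattern *hidden* if all its multiplicities are 1. In case c) we also call it hidden if it is of the kind just described and $b_1b_2b_3\ge r$. All other patterns are *exposed*.

**Lemma 4.1.** *If $\tau$ is hidden, then $\|\partial f/\partial\sigma_s\|_\tau\le Cr^{-1}\|f\|_\tau$ for every $f\in\mathcal F_\tau$ and every leaf $s$.*

*Proof.* The polynomial $F$ has bounded degree and a bounded number of variables. On any fixed complex polydisc, $F$ and its derivatives are therefore at most $C\|f\|_\tau$.

If $k_s=1$, then $f$ is affine in $z_s$. The second derivative of $F$ in the first coordinate of $\xi_s$ is thus $a_J^2\,\partial_1^2\tilde\phi(\zeta_s)\,\partial f/\partial\sigma_s$. The bound follows from $a_J^2\asymp r$ and $\phi_2(1,0)\ne0$.

Now consider the double leaf $s_0$, and fix a real $\xi$. For complex $t_1,t_2,t_3$ with $|t_j|\le b_j$, move every $\zeta_s$ to

$$\zeta_s+u(s)\,v(\zeta_s),\qquad u(s)=\sum_{j:\ s\text{ lies in }B_j}t_j.$$

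This amounts to a bounded change of $\xi$. Indeed, the term $t_j$ is produced by adding $t_jv(\zeta_{B_j})/b_j$ to $\xi_{B_j}$, and adding $t_j(v(\zeta_C)-v(\zeta_{C^-}))/a_C$ to $\xi_C$ for each strict descendant $C$ of $B_j$, with parent $C^-$. These quantities are bounded because $v$ is Lipschitz. Cauchy's inequalities show that the coefficient of $t^\alpha$ in $F$ is at most $C\|f\|_\tau/b^\alpha$.

By (4.3), the point $(\zeta_s,\tilde\phi(\zeta_s))$ moves along a straight line, apart from a term $c_su(s)^3+O(u(s)^4)$ in its last coordinate, where $|c_s|\asymp1$. The part of $F$ of degree three in $t$ is therefore

$$H+\sum_sc_s\,u(s)^3\,\partial f/\partial\sigma_s,\tag{4.4}$$

where $H$ comes from the straight motion.

The possible nonzero values of $u(s)$ are $u_0=t_1+t_2+t_3$, $u_1=t_2+t_3$ and $u_2=t_3$. Only $s_0$ takes the value $u_0$. At most one leaf takes $u_1$, and at most two leaves take $u_1$ or $u_2$. By the degree restrictions on $f$, the form $H$ is a combination of

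$$u_0^2u_1,\qquad u_0^2u_2,\qquad u_0u_1u_2,\qquad u_0u_2^2.$$

Writing $[t^\alpha]$ for the coefficient of $t^\alpha$, consider the functional

$$[t_3^3]-[t_1t_3^2]-[t_2^2t_3]+[t_1t_2t_3].$$

On the four monomials it gives $1-2-3+4$, $\ 1-2-1+2$, $\ 1-1-1+1$ and $1-1$, which are all zero. On $u_0^3$ it gives $1-3-3+6=1$. Each of its four exponents satisfies $b^\alpha\ge b_1b_2b_3\ge r$. Applying it to (4.4), and using the bound already proved for simple leaves, we get $|\partial f/\partial\sigma_{s_0}|\le C\|f\|_\tau/r$. ∎

*Step 4: matching moments.* We use the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999). Moment matching under a rough design is also the method of Aronow and Lopatto (2026). Here the random labels let us isolate one pattern at a time.

For a leaf $i$ of $\mathcal R$, let $z_i(\theta)$ be the value of $z(x)$ on the core of a cube labelled $i$. Its last coordinate is $\tilde\phi(\zeta_i)$ if $\theta=0$, and $\phi(\zeta_i,\theta)$ otherwise. Define a linear functional on $\mathcal F_\tau$ by

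$$\mathcal M_\tau(\omega,\theta)f=\sum_\iota\ \prod_{C\ne\text{root}}\pi_{\iota C}\ \prod_sw_{\iota s}^{k_s}\ f\big((z_{\iota s}(\theta))_s\big).\tag{4.5}$$

The sum is over all maps $\iota:\tau\to\mathcal R$ that preserve the root and the parent relation. It is an expectation over the labels of the occupied cubes. Let $|f|$ be the sum of the absolute values of the coefficients of $f$.

**Lemma 4.2.** *For $\theta=c_3r$ with $c_3$ small, there are priors $\Pi_0,\Pi_1$ on $\omega$ such that*

$$\int\mathcal M_\tau(\omega,\theta)f\,d\Pi_1-\int\mathcal M_\tau(\omega,0)f\,d\Pi_0$$

*is zero if $\tau$ is hidden, and has absolute value at most $r|f|$ if $\tau$ is exposed, for all $f\in\mathcal F_\tau$.*

*Proof.* Suppose not. We separate two compact convex sets in a finite dimensional space. This gives polynomials $f_\tau$ and a constant $f_0$ such that $\Lambda(\omega,\cdot)=f_0+\sum_\tau\mathcal M_\tau(\omega,\cdot)f_\tau$ satisfies, for all $\omega$,

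$$\Lambda(\omega,0)\le0,\qquad\Lambda(\omega,\theta)>rD,\qquad\text{where }D=\sum_{\tau\text{ exposed}}|f_\tau|.\tag{4.6}$$

Averaging $f_\tau$ over the automorphisms of $\tau$ leaves $\Lambda$ unchanged and does not increase $D$. We may thus take each $f_\tau$ invariant. Put $A=\max_\omega|\Lambda(\omega,0)|$.

We claim that $\|f_\tau\|_\tau\le CA$. For fixed $\xi$, $\Lambda(\omega,0)$ is a polynomial of bounded degree in the weights and the free probabilities, which range over a fixed box. Its coefficients are therefore at most $CA$. Embed $\tau$ in $\mathcal R$ by a map $\iota_0$ that avoids idle nodes, and consider the coefficient of

$$\prod_{C\neq\text{root}}\pi_{\iota_0C}\ \prod_sw_{\iota_0s}^{k_s}.$$

Suppose that a term $(\tau',\iota)$ contributes to it. The powers of $w$ force $\iota\tau'=\iota_0\tau$, so no idle node is used. The powers of $\pi$ then force $\iota$ to be injective, and the multiplicities must agree. Hence $\tau'$ is isomorphic to $\tau$, and the coefficient is $f_\tau((z_{\iota_0s}(0))_s)$ times the number of automorphisms of $\tau$. As $\xi$ is arbitrary, the claim follows.

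Passing from $0$ to $\theta$ changes each $\sigma_s$ by at most $C\theta$. For a hidden pattern, Taylor's formula and repeated use of Lemma 4.1 show that $f_\tau$ changes by at most $C(\theta/r)A$. For an exposed pattern it changes by at most $C\theta|f_\tau|$. At a point $\omega$ with $\Lambda(\omega,0)=-A$, (4.6) gives

$$A+rD<\Lambda(\omega,\theta)-\Lambda(\omega,0)\le Cc_3(A+rD).$$

This is impossible if $Cc_3\le1$. ∎

*Step 5: the testing bound.* Under hypothesis $j=0,1$, draw the parameters of the cubes of level $0$ independently from $\Pi_j$, and take $\theta=jc_3r$. The restrictions of the process to these cubes are independent. Outside $Q$ the process has the same law under both hypotheses.

In one cube of level $0$, use the reference intensity $\nu=(n/2)\,dx\,P^0(dy)$ on $S$. Its mass is at most $q_0\le1$. The true intensity has density $\psi=4\tilde p(x)(1+z(x)\cdot e(y))\in[1,6]$ with respect to $\nu$. The likelihood ratio $L_\psi$ is thus at least $e^{-5}$, and

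$$E_\nu L_\psi L_{\psi'}=\exp\int(\psi-1)(\psi'-1)\,d\nu.$$

Let $L_j=E_jL_\psi$ and $\Delta_k=E_1\psi^{\otimes k}-E_0\psi^{\otimes k}$. Expand the exponential, then expand $(\psi-1)^{\otimes i}$ and apply the Cauchy–Schwarz inequality. With norms in $L^2$ of the powers of $\nu$,

$$E_\nu(L_1-L_0)^2=\sum_i\frac{\|(E_1-E_0)(\psi-1)^{\otimes i}\|^2}{i!}\le\sum_i\frac{2^i}{i!}\sum_{k\le i}\binom ik\|\Delta_k\|^2=e^2\sum_k\frac{2^k}{k!}\|\Delta_k\|^2.$$

The terms with $k>m$ add up to $O(q_0^{m+1})$. For $k\le m$, the expectation of $\psi^{\otimes k}$ at a given tuple is of the form (4.5), with $|f|\le C$. By Lemma 4.2, $\Delta_k$ is zero at tuples with a hidden pattern and $O(r)$ at the others.

Let $q_0\mathcal E$ bound the $\nu^{\otimes k}$-measure of the exposed tuples for all $k\le m$. There are $O(nh^d/q_0)$ cubes of level $0$, and the squared Hellinger distance is subadditive over products. So the squared Hellinger distance between the two hypotheses is at most

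$$Cnh^d\,(r^2\mathcal E+q_0^m)=Cnr^\lambda\mathcal E+o(1).\tag{4.7}$$

In case b), an exposed tuple has two points in one cube of level $J$. We may take $\mathcal E=Cq_J$, and (4.7) is $O(n^2r^{\lambda+\kappa/2})+o(1)\to0$.

In case c), the tuples with a leaf of multiplicity at least 3, or with two multiple leaves, contribute $O(q_J^2)$ to $\mathcal E$. Note that $q_J\le Cn^3r^\kappa$, since $\rho'<4/\kappa$.

The remaining exposed tuples have one double leaf and $b_1b_2b_3<r$. Let $l_1\ge l_2\ge l_3$ be the levels of $B_1,B_2,B_3$. If $l_j\ge1$, the parent of $B_j$ contains at least $j$ points besides the pair. We can therefore pick distinct points, one in each such parent. With $q_{-1}=1$, the contribution to $\mathcal E$ is at most

$$Cq_J\prod_{j=1}^3q_{l_j-1}\le Cq_J\,n^{3+3\eta}(b_1b_2b_3)^\kappa\le Cq_J\,n^{3+3\eta}r^\kappa.$$

Thus (4.7) is $O(n^{5+3\eta}r^{\lambda+3\kappa/2})+o(1)$, which tends to zero by (4.2).

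The values of $g(0)$ under the two hypotheses differ by $c_3r$. Hence $R_n\ge cr$ for large $n$. Since $\rho'$ may be arbitrarily close to the stated exponent, the proof is complete. ∎

**Proof of Theorem 2.1.** For $P$ near $P_*$, let $\bar v=v-(T_1[v]/T_1[v_*])v_*$ be the tangent part of $v$. If $T$ is curved, fix $v_0$ tangent at $P_*$ with $T_2(P_*)[v_0,v_0]\ne0$, and put $v_1=\bar v_0$. Then $T_2[v_1,v_1]\neq0$ near $P_*$. Polarization shows that the only candidate for $w$ in (2.1) is

$$w[v]=\frac{3T_3[v_1,v_1,\bar v]}{T_2[v_1,v_1]}-\frac{2T_3[v_1,v_1,v_1]\,T_2[v_1,\bar v]}{T_2[v_1,v_1]^2}.\tag{4.8}$$

The same is true on any tangent subspace containing $v_1$.

*Lower bounds.* The bound with $\rho_1$ follows from H2 and Proposition 2.2 a).

If $T$ is cubic, take $P$ close to $P_*$ at which (2.1) fails, and a tangent $v_2$ at which it fails for the form (4.8). Then $T_2$ does not divide $T_3$ on the plane spanned by $v_1,v_2$. Consider $P+\zeta_1v_1+\zeta_2v_2+\sigma v_*$, extending $T$ to signed measures by H1. On this family, $T-T(P)$ is the product of $\sigma-\phi(\zeta,0)$ and a nonvanishing smooth function. Setting $\sigma=0$ shows that $\phi_2(1,0)\ne0$ and that $\phi_2$ does not divide $\phi_3$.

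These conditions are open. They persist if we replace $P$ by a mixture $P^0$ of $P$ with a small multiple of $|v_1|+|v_2|+|v_*|$. The three directions then have bounded densities, and Proposition 2.2 b) and c) apply. If $T$ is quadratic, the same argument with $P=P_*$ and $v_2=0$ gives the hypothesis of b).

*Upper bound, cubic case.* This is Proposition 2.1, with $B$ constant.

*Upper bound, quadratic case.* With $\Phi_k(\mu)$ in place of $T_k$, formula (4.8) defines a bounded linear form $w(\mu)$ on $\mathbb H$, smooth in $\mu$. The form $T_3-wT_2$ vanishes at $\bar v$. Expanding $v=\bar v+(T_1[v]/T_1[v_*])v_*$ gives an explicit bounded quadratic form $w_2(\mu)$, also smooth in $\mu$, such that

$$\Phi_3[u,u,u]=w[u]\,\Phi_2[u,u]+w_2[u,u]\,\Phi_1[u].$$

This holds whenever $\mu=\int Z\,dP$ with $P$ near $P_*$, and $u=\int Z\,dv$.

Take $\mu=\mu_3$ and $u=\mu_1-\mu_3$, and put $\Omega=1-w[u]-w_2[u,u]$. The expansion of $\Omega\,\Phi(\mu_3+u)$ in powers of $u$ has no cubic term. If $G$ now denotes its part of degree at most two, then

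$$G=\Omega\,\Phi(\mu_1)+O(a^4).$$

Use the construction of Section 2 with $r=n^{-\min(\rho_1,\rho_2)}$ and $\ell_2=\ell_3$. Form $V_C$ from this $G$, and form $W_C$ from $\Omega$ in the same way. Again $a^4\le r$ and $N\asymp r^{-2}$.

The proof of Proposition 2.1 needs two additions. First, the $W_C$ are bounded and conditionally independent, with means $\Omega+O(\delta^{K+1})=1+O(a+\delta)$. So the inverse of the matrix in (2.4) still has norm $O(1/N)$, outside an event whose probability is $O(r^q)$ for every $q$.

Second, on $C_1$ the function $E(W_C|X_C)$ varies by $O(\ell_1^\gamma)$, and $g_0$ varies by $O(\ell_1)$. The covariance of $W_C$ and $g_0(X_C)$ is therefore $O(\ell_1^{2\gamma})=O(r)$. The residuals again have means $O(r+\delta^{K+1})$, and the rest is unchanged.

*Upper bound, flat case.* Since $T_2[\bar v,\bar v]=0$, we have $|T_2[v,v]|\le C\|v\|\,|T_1[v]|$. If two laws near $P_*$ have the same value of $T$, the derivative of $T$ along the segment between them vanishes somewhere, by Rolle's theorem. By Gronwall's lemma it vanishes everywhere.

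Let $P^{(\theta)}$ be the law on the line $P_*+tv_*$ at which $T=\theta$, and put
$$\psi(y,\theta)=T_1(P^{(\theta)})[\delta_y-P^{(\theta)}].$$
We have shown that $\int\psi(y,T(P))\,dP=0$. The function $\psi$ and its first two derivatives in $\theta$ are bounded, and $\int\partial_\theta\psi\,dP$ is close to $-1$.

Put $h=n^{-1/(2\beta+d)}$, $U_i=U(X_i/h)$ and
$$H_n(b)=(nh^d)^{-1}\sum_{X_i\in Q}U_i\,\psi(Y_i,U_i'b).$$
Let $\hat c$ minimize $\|H_n\|$ over a small fixed ball about $(T(P_*),0,\dots,0)$. For small $\varepsilon$ and large $n$, this ball contains $c_0$. By (4.1) and Bernstein's inequality, $DH_n\le-cI$ on the ball, outside an event of probability $Ce^{-cnh^d}$. Then $\|\hat c-c_0\|\le C\|H_n(c_0)\|$, and every $L^q$ norm of the right side is $O(h^\beta+(nh^d)^{-1/2})=O(n^{-\rho_1})$.

The almost sure statement follows from the moment bounds and the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.1.** Under N3 the unknowns are $\vartheta=(g,s)$. Under N4 they are $\vartheta=(g,m,s)$, with the additional equations $P(-\infty,m]=1/2$ and $P(m-s,m+s]=1/2$. In both cases the Jacobian of the system at $P_*$ is diagonal and invertible. Let $\Theta$ be a small ball about the solution.

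*Smoothness under N3.* Let $Z(y)$ be the function $\vartheta\mapsto(\Psi,\chi)((y-g)/s)$ on $\Theta$. It is bounded, uniformly in $y$, in every Sobolev space $H^k(\Theta)$. So it is bounded in the Hilbert space with squared norm $\sum_kc_k\|\cdot\|^2_{H^k}$, if the $c_k>0$ are small enough. On this space the evaluation map $(f,\vartheta)\mapsto f(\vartheta)$ is infinitely differentiable. The implicit function theorem gives H1.

*The geometry, for either scale.* Choose an even $u_0\in C_c^\infty$ with integral zero, such that the scale $s(t)$ of $P_*+tu_0\,dy$ has $s'(0)\ne0$. Let $\mathcal O$ be the space of odd $u\in C_c^\infty$ with $\int_0^\infty u=0$, and put
$$I_u(s)=\int\Psi(y/s)u(y)\,dy.$$

The map $u\mapsto(I_u,I_u',I_u'')(s_*)$ takes $\mathcal O$ onto $R^3$. Otherwise a nontrivial combination of $\Psi$, $y\Psi'$ and $y(y\Psi')'$ would be constant on $(0,\infty)$, and letting $y\to0$ shows that the constant is zero. Then $\Psi(e^t)$ would be a bounded, strictly increasing solution on $R$ of a homogeneous linear differential equation with constant coefficients. This is impossible, since such bounded solutions are trigonometric polynomials.

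For $u\in\mathcal O$, let $P_t=P_*+t(u_0+u)\,dy$. At $g=0$ and $s=s(t)$, with $m=0$ under N4, all the equations for $P_t$ hold except the one involving $\Psi$. Its left side is $tI_u(s(t))$. For $k=1,2,3$, choose $u=u_k$ so that $I_u$ vanishes at $s_*$ to order exactly $k-1$. Since the Jacobian is diagonal,
$$T(P_t)=c_kt^k+o(t^k),\qquad c_k\ne0.$$

Thus H2 holds, with $v_*=(u_0+u_1)\,dy$. The directions $v_1=(u_0+u_2)\,dy$ and $v_2=(u_0+u_3)\,dy$ are tangent, and

$$T_2[v_1,v_1]\ne0,\qquad T_2[v_2,v_2]=0,\qquad T_3[v_2,v_2,v_2]\neq0.$$

Under N3, $T$ is therefore cubic, and Theorem 2.1 applies.

Under N4, $T$ is infinitely differentiable on the family $P_*+\zeta_1v_1+\zeta_2v_2+\sigma v_*$. For small parameters this family satisfies N4, if the $A_k$ are large enough. Proposition 2.2 gives the lower bound.

*Upper bound under N4.* Let $\mu_P$ be the left side of the system, as a function on $\Theta$. Fix $k$ so large that the root map $\Phi$ has bounded derivatives up to order $K+4$ on a ball $\mathcal B\subset H^k(\Theta)$ about $\mu_{P_*}$. The functions $\mu_{P_x}$ are bounded in $H^{k+1}$, and uniformly within $C\varepsilon$ of $\mu_{P_*}$. By interpolation, for small $\varepsilon$ they lie in the concentric ball of half the radius, and $g(x)=\Phi(\mu_{P_x})$.

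Given $\eta>0$, smooth the indicator functions in the system by a compactly supported $C^\infty$ kernel, with bandwidth $n^{-\eta}$ and order exceeding $1/\eta$. This gives a map $Z_n$ into $H^k(\Theta)$ with $\|Z_n\|\le Cn^{k\eta}$. By N4,
$$\Big\|\int Z_n\,dP_x-\mu_{P_x}\Big\|\le C/n.$$
By H4, Proposition 2.1 applies with $B=Cn^{k\eta}$. It gives $R_n=O(n^{-\min(\rho_1,\rho_2,\rho_3)+C'\eta})$, where $C'$ does not depend on $\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎
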